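\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}_h}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\la}{\lessapprox}
\newcommand{\DtN}{P^+_{\mathrm{DtN}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Polylogarithmic iteration counts for the Helmholtz BEM on star-shaped polyhedra: the Dirichlet problem with an operator-valued coupling parameter}
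\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the boundary element method (BEM) for sound-soft scattering at wavenumber $k$ by a Lipschitz polygon ($d=2$) or polyhedron ($d=3$) that is star-shaped or, more generally, satisfies the nontrapping resolvent estimate. In the direct combined-field equation we replace the scalar coupling parameter by an explicit block-diagonal matrix, whose blocks are convolutions on the flat pieces of the boundary. For large $k$, with piecewise polynomials of degree about $\log k$ and $k^{d-1}(\log k)^{O(1)}$ degrees of freedom, we prove that GMRES reaches tolerance $\eps$ in $(\log k)^{O(1)}\log(2/\eps)$ iterations for every right-hand side. The earlier iteration bounds for such obstacles grow at least like $k^{1/2}$. We also prove that the Galerkin solution is quasi-optimal in $L^2$ up to a factor $(\log k)^{O(1)}$. Both conclusions hold for fixed degree $p$ as well, on quasi-uniform meshes whose width satisfies $(hk)^{4p+2}k\le1$ and $h\ge k^{-O(1)}$. The main ingredient is a bound on the exterior Dirichlet-to-Neumann map in a trace norm that gives little weight to glancing waves. The powers of $\log k$ are not optimised, and integration and arithmetic are assumed exact.

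\medskip
\noindent\textbf{Keywords:} Helmholtz equation, high frequency, boundary element method, polyhedra, GMRES, preconditioning, Dirichlet-to-Neumann map

\medskip
\noindent\textbf{AMS Subject Classifications:} 35J05, 65F08, 65F10, 65N38, 65R20
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded obstacle with boundary $\Gamma$. The exterior Dirichlet problem for the Helmholtz equation
\begin{equation}\label{eq:helm}
\Delta u+k^2u=0
\end{equation}
is commonly solved through the direct combined-field integral equation
\begin{equation}\label{eq:cfie}
A'_{k,\eta}v=f_{k,\eta},\qquad A'_{k,\eta}:=\tfrac12I+D'_k-\ri\eta S_k .
\end{equation}
Here $S_k$ and $D_k'$ are the single-layer and adjoint double-layer operators, and $\eta$ is a coupling parameter. The equation is discretised with piecewise polynomials of degree $p$ on a mesh of width $h$, and the linear system is passed to GMRES. Galkowski, M\"uller, and Spence \cite{GMS} organised the large-$k$ analysis of this procedure around two questions.
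\begin{enumerate}
\item[Q1.] How fine must the discretisation be for the Galerkin solution to remain accurate?
\item[Q2.] How many GMRES iterations does the linear system then need?
\end{enumerate}
Their theorems concern scalar $\eta\sim k$. Their final remark \cite[Remark 5.1]{GMS} recalls a heuristic of Levadoux and Michielsen \cite{LM} and Antoine and Darbas \cite{AD05}. If $\DtN$ is the exterior Dirichlet-to-Neumann (DtN) map, then
\begin{equation}\label{eq:ideal}
A'_{k,\eta}=I+(\DtN-\ri\eta)S_k ,
\end{equation}
so $\ri\eta$ ought to be an operator that approximates $\DtN$.

On a polyhedron, $\DtN$ contains multiple reflections and diffraction by edges and vertices, and so it is hard to approximate. We show that approximation is unnecessary. It is enough for $\eta$ to be a positive operator that \emph{dominates} $\DtN$ without making $\eta S_k$ large. We then prove that, up to logarithms and the size of the resolvent, a convolution on each flat piece of $\Gamma$ does this.

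We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $k$, $h$, $p$, and $\eta$, and $A\sim B$ if $A\lesssim B\lesssim A$. We write $A\la B$ if $A\lesssim(\log k)^aB$ for some $a$ depending only on $d$. Throughout, $k\ge3$. The next two paragraphs concern Lipschitz polygons and polyhedra that satisfy the nontrapping resolvent estimate (Definition \ref{def:rho}), as all star-shaped ones do.

\paragraph{The result on Q1 and its context.}
For scalar $\eta\sim k$ and smooth nontrapping obstacles, \cite{GMS} proved $k$-independent quasi-optimality when $hk^{3/2}$ is small, with an extra logarithm if $d=3$. Galkowski and Spence \cite{GS} reduced this requirement to $hk$ being small, and Galkowski, Rachh, and Spence \cite{GRS} determined the effect of trapping. The $hp$-BEM on analytic boundaries was analysed in \cite{LoMe}. None of these results allows edges. Indeed, there are star-shaped polyhedra on which $A'_{k,\eta}$, with $\eta$ scalar, is not a compact perturbation of a coercive operator \cite{CSp}, so that the standard convergence theory fails even at fixed $k$.

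With our $\eta$, the Galerkin method is quasi-optimal in $L^2(\Gamma)$ with constant $\la1$ (Theorem \ref{thm:Q1}). If $p\sim\log k$, this needs only $N\la k^{d-1}$ degrees of freedom.

\paragraph{The result on Q2 and its context.}
For convex obstacles with analytic boundary and positive curvature, \cite{GMS} proved that $O(k^{1/3})$ iterations suffice. For polygons and polyhedra that are star-shaped with respect to a ball, \cite[Remark 4.5]{GMS} gives $O(k^{1/2})$ iterations if $d=2$ and $O(k^{1/2}\log k)$ if $d=3$, for the star-combined variant of \eqref{eq:cfie}. These are the best bounds for polyhedra that we know of in the literature. They cannot be substantially lowered by a better norm estimate, because a flat face forces $k\N{S_k}_{L^2\to L^2}\gtrsim k^{1/2}$ \cite{CGLL,HaTa}. Later work gives iteration bounds under trapping, conditional on the location of eigenvalues \cite{MGSS}, and polynomial condition-number bounds for first-kind equations on rough obstacles \cite{CSa}. Operator-valued coupling parameters perform well in experiments \cite{AD05,AD07,ABL}, but the published $k$-explicit bounds on their inverses that we know of concern smooth obstacles, chiefly circles and spheres; see, e.g., \cite{BT}.

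With our $\eta$, the number of iterations is $\la\log(2/\eps)$, where $\eps$ is the tolerance (Theorem \ref{thm:Q2} and Corollary \ref{cor:main}). The obstacle need not be convex, and applying $\eta$ involves no linear solve.

\paragraph{These results in the context of restriction estimates.}
The powers of $k$ in \cite{GMS} come from sharp $L^2$ bounds on the restrictions of Helmholtz quasimodes to hypersurfaces. The norm of $L^2(\Gamma)$ overweights a wave that meets $\Gamma$ at a small angle, compared with the energy that the wave carries across $\Gamma$. We work instead with the trace space of the norm $\N{\,|\Delta+k^2+\ri k|^{1/2}U}_{L^2(\R^d)}$. Norms of this kind are stationary versions of Bourgain's spaces, and were used by Haberman and Tataru \cite{HT} for Calder\'on's problem. Informally, the size of $\DtN$ in this trace space counts the reflections of a ray, however shallow they are. Our bound on it (Theorem \ref{thm:dtn}) can thus be read as a wave counterpart of Sinai's theorem that a billiard trajectory in a polyhedral angle has boundedly many reflections \cite{Si}. The proof does not use billiards.

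\subsection{Formulation of the problem}

\subsubsection{Geometric definitions}

\begin{definition}[Polytope and panels]
A \emph{polytope} is a bounded Lipschitz open set $\Omega\subset\R^d$, $d=2,3$, such that $\Omega_+:=\R^d\setminus\overline\Omega$ is connected and $\Gamma:=\partial\Omega$ is a finite union of closed segments ($d=2$) or triangles ($d=3$) $\Gamma_1,\dots,\Gamma_J$. Two of these \emph{panels} may meet only in a common vertex or edge. The hyperplane containing $\Gamma_j$ is denoted by $\Pi_j$.
\end{definition}

From now on $\Omega$ is a polytope. The panels are fixed independently of $k$ and of the mesh, and neighbouring panels may be coplanar. With $\partial\Gamma_j$ the boundary of $\Gamma_j$ in $\Pi_j$, there is $c_\Gamma>0$ such that
\begin{equation}\label{eq:sep}
\dist(x,\Gamma_i)\ge c_\Gamma\dist(x,\partial\Gamma_j)\qquad\text{for }x\in\Gamma_j,\ i\ne j .
\end{equation}
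We write $\gamma$ for the trace on $\Gamma$ and $\nabla_\Gamma$ for the surface gradient. The unit normal points into $\Omega_+$. Norms without a subscript are $L^2$ norms, over $\Gamma$ for functions on $\Gamma$. The $L^2(\Gamma)$ inner product is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the bilinear duality pairing. Fourier transforms are unitary.

\begin{definition}[Nontrapping resolvent estimate]\label{def:rho}
Fix an open ball $B\supset\overline\Omega$. For $g\in L^2(\Omega_+)$ vanishing outside $B$, let $R(k)g$ be the outgoing solution of $-(\Delta+k^2)u=g$ in $\Omega_+$ with $\gamma u=0$. Put
\[
\rho=\rho(k):=1+k\sup_{g\ne0}\frac{\N{R(k)g}_{L^2(\Omega_+\cap B)}}{\N g}.
\]
We say that $\Omega$ \emph{satisfies the nontrapping resolvent estimate} if $\rho(k)\lesssim1$.
\end{definition}

This estimate holds if $\overline\Omega$ is star-shaped with respect to a point \cite{CM}, and if $\Omega$ is a nontrapping polygon in the sense of \cite{BW}.

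\subsubsection{The integral equation and its discretisation}

Let $u^I$ solve \eqref{eq:helm} near $\overline\Omega$, let $u^S$ be the outgoing solution of \eqref{eq:helm} in $\Omega_+$ with $\gamma u^S=-\gamma u^I$, and let $v:=\partial_n^+(u^I+u^S)$. Let $\Phi_k$ be the outgoing fundamental solution of $-(\Delta+k^2)$, and let $S_k$ and $D_k'$ be the integral operators on $\Gamma$ with kernels $\Phi_k(x-y)$ and $\partial_{n(x)}\Phi_k(x-y)$. Then $v\in L^2(\Gamma)$ and
\begin{equation}\label{eq:bies}
S_kv=\gamma u^I,\qquad(\tfrac12I+D_k')v=\partial_nu^I .
\end{equation}
Moreover, for $\phi\in L^2(\Gamma)$,
\begin{equation}\label{eq:facts}
E_k\phi:=(-\tfrac12I+D_k')\phi=\DtN S_k\phi,\qquad\Im(S_k\phi,\phi)\ge0 ;
\end{equation}
see \cite[\S2]{CGLS} for this background. The inequality holds because $\Im\Phi_k$ is the Fourier transform of a positive measure. By \eqref{eq:bies}, $v$ solves \eqref{eq:cfie} with $f_{k,\eta}:=\partial_nu^I-\ri\eta\gamma u^I$ for every bounded operator $\eta$ on $L^2(\Gamma)$.

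\begin{assumption}[Assumptions on $\cV$]\label{ass:V}
The space $\cV$ consists of all piecewise polynomials of degree at most $p$, with no continuity imposed, on a shape-regular and quasi-uniform simplicial mesh that refines the panels. The largest element diameter is $h$. For some fixed $b\ge2$,
\begin{equation}\label{eq:hp}
h\ge k^{-b},\qquad0\le p\le b\log k,\qquad(hk)^{4p+2}\,k\le1 .
\end{equation}
\end{assumption}

The last condition is automatic if $p\ge\frac14\log k$ and $hk\le1/\re$. Constants may depend on $\Omega$, the panels, $B$, $b$, and the shape-regularity and quasi-uniformity constants. We write $N:=\dim\cV$, and $P_h$ for the $L^2(\Gamma)$-orthogonal projection onto $\cV$.

\begin{definition}[The coupling operator]\label{def:H}
For $f\in L^2(\Gamma)$, let $f_j$ be $f|_{\Gamma_j}$ extended by zero to $\Pi_j\cong\R^{d-1}$, and put
\begin{equation}\label{eq:w}
\N f_w^2:=\sum_{j=1}^J\int_{\R^{d-1}}w\,|\widehat{f_j}|^2\rd\xi,\qquad
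w(\xi):=\min\Big\{\big((|\xi|^2-k^2)^2+k^2\big)^{1/4},\ h^{-1}\Big\}.
\end{equation}
Let $H_h$ be the self-adjoint operator on $\cV$ with $(H_hf,f)=\N f_w^2$. For a scalar $\tau>0$, the coupling operator is $\eta:=\tau H_hP_h$.
\end{definition}

With this $\eta$, the Galerkin method for \eqref{eq:cfie} seeks $v_h\in\cV$ such that
\begin{equation}\label{eq:gal}
A_hv_h=P_hf_{k,\eta},\qquad A_h:=P_h(\tfrac12I+D_k')-\ri\tau H_hP_hS_k:\ \cV\to\cV .
\end{equation}
We use an $L^2(\Gamma)$-orthonormal basis of $\cV$, built element by element. Then \eqref{eq:gal} becomes
\begin{equation}\label{eq:mat}
\mathbf A\mathbf v=\mathbf f,\qquad\mathbf A=\tfrac12\mathbf I+\mathbf D'-\ri\tau\,\mathbf H\,\mathbf S ,
\end{equation}
where $\mathbf S$ and $\mathbf D'$ are the usual Galerkin matrices and $\mathbf H$ has one diagonal block per panel. The standard method has $k\mathbf I$ in place of $\tau\mathbf H$.

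\subsection{Statement of the main results and discussion}

The two theorems hold for every polytope, with the dependence on $\rho$ explicit. Both assume
\begin{equation}\label{eq:thres}
C_0\,\rho^2\,hk\,(\log k)^a\le1\qquad\text{and}\qquad C_0\,\rho\,(\log k)^a\le\tau\le k^b .
\end{equation}

\subsubsection{Result concerning Q1}

Let $\N\phi_{H_k^{-1/2}}^2:=k(S_{\ri k}\phi,\phi)$. This is the $H^{-1/2}(\Gamma)$ norm with derivatives weighted by $k^{-1}$.

\begin{theorem}[Quasi-optimality]\label{thm:Q1}
Let $\Omega$ be a polytope and let Assumption \ref{ass:V} hold. There are $a>0$, depending only on $d$, and $C_0,C_1>0$, independent of $k,h,p,\tau$, and $u^I$, with the following property. If \eqref{eq:thres} holds, then \eqref{eq:gal} has a unique solution, and
\begin{align}
\N{v-v_h}&\le C_1\tau(\log k)^a\min_{\phi\in\cV}\N{v-\phi},\label{eq:qo}\\
\N{v-v_h}_{H_k^{-1/2}}&\le C_1\tau(\log k)^a(hk)^{1/2}\min_{\phi\in\cV}\N{v-\phi}.\label{eq:qo2}
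\end{align}
\end{theorem}

\subsubsection{Results concerning Q2}

\begin{theorem}[The number of GMRES iterations]\label{thm:Q2}
The constants in Theorem \ref{thm:Q1} can be chosen so that, under the same hypotheses, the following holds. Apply GMRES to \eqref{eq:mat} with any right-hand side and any initial guess, and let $\mathbf v_m$ and $\mathbf r_m$ be the $m$th iterate and residual. If $0<\eps<1$ and
\[
m\ge C_1\tau^2(\log k)^a\log(2/\eps),
\]
then, in the Euclidean norm,
\[
\N{\mathbf r_m}_2\le\eps\N{\mathbf r_0}_2\qquad\text{and}\qquad\N{\mathbf v-\mathbf v_m}_2\le\eps\N{\mathbf v-\mathbf v_0}_2 .
\]
\end{theorem}

\begin{corollary}[Star-shaped and other nontrapping polytopes]\label{cor:main}
Let the polytope $\Omega$ satisfy the nontrapping resolvent estimate. On meshes as in Assumption \ref{ass:V}, choose
\[
p=\lceil\log k\rceil,\qquad hk\sim(\log k)^{-4a-4},\qquad\tau=(\log k)^{a+1}.
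\]
Then, for all sufficiently large $k$,
\[
N\la k^{d-1},\qquad\N{v-v_h}\la\min_{\phi\in\cV}\N{v-\phi},\qquad\N{v-v_h}_{H_k^{-1/2}}\lesssim\frac{\N v}{\log k},
\]
and GMRES reaches tolerance $\eps$ in $\la\log(2/\eps)$ iterations. With the same $\tau$, all these statements except the one about $N$ also hold for fixed $p$ and any $h$ satisfying \eqref{eq:hp}.
\end{corollary}

\begin{proof}
In both cases \eqref{eq:hp} and \eqref{eq:thres} hold for large $k$, and $hk\lesssim(\log k)^{-4a-4}$. Apply the two theorems, and use $N\sim((p+1)/h)^{d-1}$.
\end{proof}

\begin{remark}[The main ideas behind the proofs]
By \eqref{eq:facts},
\[
A_h=I+T+E,\qquad T:=-\ri\tau H_hP_hS_k,\qquad E:=P_h\DtN S_k .
\]
Because $\tau>0$, the operator $T$ is accretive in the inner product defined by $H_h^{-1}$. We show that $\N T\la\tau$ in that inner product, and that $E$ is a small relatively bounded perturbation of $I+T$. Hence $A_h$ is sectorial uniformly in $k$. This replaces the coercivity used in \cite{GMS}.

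The bound on $E$ rests on Theorem \ref{thm:dtn}, which is proved for cones by induction on the dimension. At distance $r$ from its vertex, a cone looks like the product of a line with a cone of lower dimension. We solve the product problem with enough absorption to confine waves to length $r$. The resulting errors are harmless because waves do not concentrate at the vertex, and only $O(\log k)$ dyadic values of $r$ occur.
\end{remark}

\begin{remark}[Comparison with earlier coupling operators]
Below the mesh frequency, $w(\xi)=|k^2+\ri k-|\xi|^2|^{1/2}$. This is the modulus of the half-space DtN symbol at a wavenumber with imaginary part about $1/2$. A square-root symbol with complex wavenumber is due to Antoine and Darbas \cite{AD05,AD07}, who take the imaginary part to be of order $k^{1/3}$ on curved surfaces. Localised half-space operators appear in \cite{LM,ABL}, and the same symbol underlies the analysis of a single flat screen in \cite{CH}. What is new here is the proof that such a symbol, applied panel by panel, controls the interactions between panels, including those at edges and vertices.
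\end{remark}

\begin{remark}[How far do the results go?]
The powers of $k$ in Corollary \ref{cor:main} are the natural ones: $d-1$ for $N$, and $0$ for the iteration count. The powers of $\log k$ produced by the proofs are large, so the results are asymptotic. We make no claim about the value of $k$ at which they overtake the earlier bounds.

Each iteration applies $\mathbf S$ and $\mathbf D'$ once, together with one planar convolution per panel. We do not analyse fast or approximate evaluation of these products. The proofs do allow $H_h$ to be replaced by any self-adjoint operator with $(H_hf,f)\sim\N f_w^2$.

Flatness matters. A concave curved boundary carries whispering-gallery waves that reflect about $k^{1/3}$ times per unit length, and we do not expect Theorem \ref{thm:dtn} to hold there.
\end{remark}

\paragraph{Outline of the paper.}
Section \ref{sec:cont} contains the bounds on the continuous operators. Theorem \ref{thm:Q1} is proved in \S\ref{sec:Q1} and Theorem \ref{thm:Q2} in \S\ref{sec:Q2}.

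\section{Bounds in a trace norm adapted to glancing waves}\label{sec:cont}

For $U\in H^1(\R^n)$, $1\le n\le3$, and $\zeta\in\mathbb C\setminus[0,\infty)$, let
\[
\N U_\zeta^2:=\int_{\R^n}\big||\xi|^2-\zeta\big|\,|\widehat U(\xi)|^2\rd\xi .
\]
This norm is invariant under rigid motions and complex conjugation, and $\N U_{-k^2}^2=\N{\nabla U}^2+k^2\N U^2$. Put $\zeta_0:=k^2+\ri k$. For $F\in H^{1/2}(\Gamma)$ define
\[
\N F_Y:=\min\{\N U_{\zeta_0}:\gamma U=F\},\qquad|F|_+:=\min\{\N U_{-k^2}:\gamma U=F\},
\]
and let $\N\cdot_{Y'}$ and $|\cdot|_-$ be the dual norms on $H^{-1/2}(\Gamma)$. Then
\[
|\phi|_-^2=(S_{\ri k}\phi,\phi),\qquad|S_{\ri k}\phi|_+=|\phi|_-,\qquad\N\phi_{Y'}=\N{(-\Delta-\zeta_0)^{-1}\gamma^*\phi}_{\zeta_0},
\]
where $\gamma^*\phi$ is the distribution $U\mapsto\langle\phi,\gamma U\rangle$.

Write $U=U^\flat+U^\sharp$, where $U^\flat$ contains the frequencies $|\xi|\le2k$ and $U^\sharp$ contains the rest. Comparing weights gives
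\begin{equation}\label{eq:cmp}
\N U_{\zeta_0}\lesssim\N U_{-k^2}\lesssim k^{1/2}\N U_{\zeta_0},\qquad\N{U^\sharp}_{-k^2}\lesssim\N U_{\zeta_0}.
\end{equation}
Together with the trace inequality $\N U_{L^2(\Pi_j)}^2\lesssim\N U\N{\nabla U}$, this gives
\begin{equation}\label{eq:cmp2}
\N F_Y\lesssim|F|_+,\qquad|\phi|_-\lesssim\N\phi_{Y'},\qquad\N F\lesssim k^{-1/2}|F|_+ .
\end{equation}
The three results of this section are the following.

\begin{theorem}[The DtN map of a polytope]\label{thm:dtn}
For every polytope and every $F\in H^{1/2}(\Gamma)$,
\[
\N{\DtN F}_{Y'}\la\rho\,\N F_Y .
\]
\end{theorem}

\begin{lemma}[Comparison with the panelwise norm]\label{lem:panel}
Let $k^{-b}\le h\le1/(2k)$. For $F\in H^{1/2}(\Gamma)$ and $\psi,f\in L^2(\Gamma)$,
\begin{equation}\label{eq:panel}
\N F_w\la\N F_Y,\qquad|(\psi,f)|\la\big(\N\psi_{Y'}+h^{1/2}\N\psi\big)\N f_w .
\end{equation}
\end{lemma}

\begin{lemma}[The layer operators]\label{lem:layer}
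For $\phi\in L^2(\Gamma)$ there is $W\in H^2(\R^d)$ such that $S_k\phi=S_{\ri k}\phi+\gamma W$ and
\begin{gather}
\N{S_k\phi}_Y+\N W_{\zeta_0}\lesssim\N\phi_{Y'},\qquad\N{\nabla_\Gamma\gamma W^\sharp}+k\N{\gamma W^\sharp}\lesssim k^{1/2}\N\phi_{Y'},\label{eq:layer1}\\
\N{E_k\phi}\la\N\phi+k^{1/2}\N\phi_{Y'}.\label{eq:layer2}
\end{gather}
\end{lemma}

\subsection{Two local estimates}

Let $\cZ:=\{\zeta:\Re\zeta\le k^2,\ \Im\zeta\ge k\}$. This set contains $\zeta_0$, and it is preserved by $\zeta\mapsto\zeta-\sigma^2$ and $\zeta\mapsto\zeta+\ri\mu$ for $\sigma\in\R$ and $\mu\ge0$. All estimates below are uniform in $\zeta\in\cZ$, and $\kappa:=|\zeta|^{1/2}$.

Call $\zeta\in\cZ$ \emph{damped} if $\Re\zeta\le\Im\zeta$. In that case $|t-\zeta|\sim t+\kappa^2$ for $t\ge0$. If $\zeta$ is not damped, then $k\le\kappa^2\le2k^2$ and $\Im\sqrt\zeta\ge1/3$, while $|s^2-\zeta|\ge\max\{s,\kappa\}\,|s-\sqrt\zeta|$ for $s\ge0$. In both cases we obtain the first of the bounds
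\begin{equation}\label{eq:int}
\int_0^\infty\frac{\rd s}{|s^2-\zeta|}\lesssim\frac{\log k}\kappa,\qquad\int_0^R\frac{s\rd s}{|s^2-\zeta|}\lesssim\log(2+R).
\end{equation}
The second follows from the substitution $t=s^2$, since $\Im\zeta\ge1$.

The next lemma says that waves do not concentrate at the vertex of a cone. It is an estimate of Agmon--H\"ormander type \cite{AH}, and we prove it by separating variables as in \cite{CT}. We write $B_r(x)$ for a ball, $B_r:=B_r(0)$, and $-\Delta_K$ for the Dirichlet Laplacian on $K$.

\begin{lemma}[Non-concentration]\label{lem:morrey}
Let $n\in\{2,3\}$, and let $K\subset\R^n$ be an open Lipschitz cone with vertex $0$, or $K=\R^n$. For $\zeta\in\cZ$ and $r>0$,
\[
\big\|1_{B_r}\,|{-\Delta_K}-\zeta|^{-1/2}\big\|_{L^2(K)\to L^2(K)}^2\lesssim\frac r\kappa\log k .
\]
\end{lemma}

\begin{proof}
For $\nu\ge0$, Weber's integral and the inequality $I_\nu\le I_0$ \cite[10.22.67, \S10.37]{DLMF} give
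\[
\int_0^RJ_\nu(t)^2t\rd t\le\re\int_0^\infty\re^{-t^2/R^2}J_\nu(t)^2t\rd t=\frac{\re R^2}2\re^{-R^2/2}I_\nu(R^2/2)\lesssim R,
\]
uniformly in $\nu$. Expand in the Dirichlet eigenfunctions of the cross-section of $K$, and multiply the coefficients by $|x|^{(n-2)/2}$. This identifies $L^2(K)$ with a direct sum of copies of $L^2((0,\infty),t\rd t)$. On each copy, a Hankel transform $u(t)=\int_0^\infty J_\nu(st)G(s)s\rd s$ with $\nu\ge0$ turns $-\Delta_K$ into multiplication by $s^2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\int_0^r|u|^2t\rd t\lesssim r\Big(\int_0^\infty|G|s^{1/2}\rd s\Big)^2\le r\int_0^\infty\frac{\rd s}{|s^2-\zeta|}\int_0^\infty|s^2-\zeta|\,|G|^2s\rd s .
\]
Now use \eqref{eq:int} and sum over the copies.
\end{proof}

\begin{lemma}[Cut-offs]\label{lem:cut}
Let $n\in\{2,3\}$ and fix $\chi\in C_c^\infty(\R^n)$. Let $\zeta\in\cZ$, $r\ge k^{-b}$, and $0\le\mu\le\kappa/r+r^{-2}$. Then $\chi_r:=\chi(\cdot/r)$ satisfies
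\[
\N{\chi_rU}_{\zeta+\ri\mu}^2\lesssim\log k\,\N U_\zeta^2 .
\]
\end{lemma}

\begin{proof}
The left-hand side increases with $\mu$, so let $\mu=\kappa/r+r^{-2}$. Put $\omega(\xi):=||\xi|^2-\zeta|+\mu$. Then $\omega\sim||\xi|^2-\zeta-\ri\mu|$. Also $|\xi|/r\lesssim\omega$, as one sees by treating $|\xi|\le2\kappa$ and $|\xi|>2\kappa$ separately. With $\Sigma:=\operatorname{supp}\chi_r$, the Leibniz rule gives
\begin{equation}\label{eq:leib}
\N{\omega\,\widehat{\chi_rU}}\lesssim\N{(\Delta+\zeta)U}_{L^2(\Sigma)}+r^{-1}\N{\nabla U}_{L^2(\Sigma)}+\mu\N U_{L^2(\Sigma)}\lesssim\N{\omega\widehat U}.
\end{equation}
Interpolating with the trivial $L^2$ bound, we find $\N{\chi_rU}_{\zeta+\ri\mu}\lesssim\N U_{\zeta+\ri\mu}$. This proves the lemma when $\widehat U$ is supported where $||\xi|^2-\zeta|\ge\mu$.

It remains to treat $\widehat U$ supported where $||\xi|^2-\zeta|\le\mu$. For such $U$ we claim that
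\begin{equation}\label{eq:lowmod}
\mu\N U_{L^2(\Sigma)}^2\lesssim\log k\,\N U_\zeta^2 .
\end{equation}
If $\kappa r\ge1$, then $\mu\le2\kappa/r$, and this is Lemma \ref{lem:morrey} with $K=\R^n$. If $\kappa r<1$, then $\mu\le2r^{-2}$ and $\widehat U$ is supported in $B_{2/r}$. The Cauchy--Schwarz inequality and \eqref{eq:int} then give $\N U_{L^\infty}^2\lesssim r^{2-n}\log k\,\N U_\zeta^2$, and \eqref{eq:lowmod} follows.

The functions $\mu^{-1}(\Delta+\zeta)U$ and $(\mu r)^{-1}\nabla U$ are obtained from $U$ by Fourier multipliers that are bounded on the support of $\widehat U$. Thus they can replace $U$ on the left of \eqref{eq:lowmod}. Since $\omega\le\omega^2/\mu$, the first inequality in \eqref{eq:leib} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dtn}}

For a Lipschitz open set $D\subset\R^n$, define the bilinear form
\[
a_\zeta^D(u,u'):=\int_D\big(\nabla u\cdot\nabla u'-\zeta uu'\big).
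\]
Let $\Im\zeta>0$ and $U\in H^1(\R^n)$. Let $\cE_\zeta^DU\in H^1(D)$ be the solution of $(\Delta+\zeta)u=0$ with the same trace as $U$ on $\partial D$, and put
\[
\lambda_\zeta^D(U,V):=a_\zeta^D(\cE_\zeta^DU,V)=a_\zeta^D(\cE_\zeta^DU,\cE_\zeta^DV).
\]
This form is symmetric, and it depends only on the traces of $U$ and $V$. It vanishes if $D$ is $\R^n$ or empty. We study the estimate
\begin{equation}\label{eq:good}
|\lambda_\zeta^D(U,V)|\la\N U_\zeta\N V_\zeta .
\end{equation}
If $\zeta$ is damped, then $|a_\zeta^D(u,\overline u)|\sim\N{\nabla u}^2+\kappa^2\N u^2$, and the same expression is equivalent to $\N\cdot_\zeta^2$ on $\R^n$. Hence \eqref{eq:good} holds for every $D$, by the Lax--Milgram theorem.

A \emph{model cone} is a half-line in $\R$, a sector in $\R^2$ with opening in $(0,2\pi)$, or a cone in $\R^3$ that coincides, after translation, with $\Omega_+$ near a point of $\Gamma$. Its vertex is at the origin. The theorem follows from the next two lemmas.

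\begin{lemma}[Cones]\label{lem:cone}
Fix a model cone $K\subset\R^n$ and $R>0$. Then \eqref{eq:good} holds with $D=K$, for all $\zeta\in\cZ$ and all $U,V$ supported in $B_R$.
\end{lemma}

\begin{lemma}[Transplanting a local solution]\label{lem:glue}
Let $D$ and $D'$ agree in $B_{3s}(x_0)$. Let $\Im\zeta\ge0$, $\kappa=|\zeta|^{1/2}$, and $\zeta':=\zeta+\ri\mu$, where
\[
\kappa/s+s^{-2}\lesssim\mu\lesssim\kappa^2 .
\]
Suppose that \eqref{eq:good} holds for $D'$ and $\zeta'$, for functions supported in $B_{3s}(x_0)$. Let $\widetilde\chi$ be a fixed smooth function of $(x-x_0)/s$ that is supported in $B_{3s}(x_0)$ and equals one on $B_{2s}(x_0)$.

Then, for each $U$ supported in $B_s(x_0)$, there are $y\in H^1(D)$ and $g\in L^2(D)$, supported in $B_{3s}(x_0)$, such that $y=U$ on $\partial D$,
\begin{equation}\label{eq:yg}
\mu^{1/2}\N y+\mu^{-1/2}\N g\la\N U_{\zeta'},
\end{equation}
and
\begin{equation}\label{eq:glue}
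a_\zeta^D(y,u)=\lambda_{\zeta'}^{D'}(U,\widetilde\chi V)+\int_Dgu
\end{equation}
whenever $u\in H^1_{\rm loc}(\overline D)$, $V\in H^1(\R^n)$, and $u=V$ on $\partial D$.
\end{lemma}

Taking $V=0$ in \eqref{eq:glue} shows that $-(\Delta+\zeta)y=g$ in $D$.

\begin{proof}[Proof of Theorem \ref{thm:dtn} using Lemmas \ref{lem:cone} and \ref{lem:glue}]
Cover $\Gamma$ by finitely many balls $B_{s_\alpha}(x_\alpha)$, with $x_\alpha\in\Gamma$, such that $B_{3s_\alpha}(x_\alpha)\subset B$ and $\Omega_+$ agrees in this larger ball with a model cone translated to $x_\alpha$. Take $\chi_\alpha\in C_c^\infty(B_{s_\alpha}(x_\alpha))$ with sum one near $\Gamma$.

Let $\N U_{\zeta_0}=\N V_{\zeta_0}=1$. By Lemma \ref{lem:cone}, Lemma \ref{lem:glue} applies with $D=\Omega_+$, $\zeta=k^2$, and $\mu=k$, so that $\zeta'=\zeta_0$. Let $(y_\alpha,g_\alpha)$ and $(y'_\alpha,g'_\alpha)$ be the pairs obtained from $\chi_\alpha U$ and $\chi_\alpha V$. The outgoing solution with trace $\gamma V$ is
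\[
u=\sum_\alpha\big(y'_\alpha-R(k)g'_\alpha\big).
\]
By \eqref{eq:yg} and Lemma \ref{lem:cut}, $\N u_{L^2(\Omega_+\cap B)}\la\rho k^{-1/2}$ and $\N{g_\alpha}\la k^{1/2}$. Green's identity and \eqref{eq:glue} give
\[
|\langle\DtN\gamma V,\gamma U\rangle|=\Big|\sum_\alpha a_{k^2}^{\Omega_+}(y_\alpha,u)\Big|\la\sum_\alpha\Big(\N{\chi_\alpha U}_{\zeta_0}\N{\widetilde\chi_\alpha V}_{\zeta_0}+\N{g_\alpha}\N u_{L^2(\Omega_+\cap B)}\Big)\la\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone} using Lemma \ref{lem:glue}]
We use induction on $n$. On the half-line, $\lambda_\zeta^K(U,V)=-\ri\sqrt\zeta\,U(0)V(0)$. The Cauchy--Schwarz inequality and \eqref{eq:int} give
\begin{equation}\label{eq:1d}
\kappa\,|U(0)|^2\lesssim\log k\,\N U_\zeta^2,\qquad U\in H^1(\R),
\end{equation}
which settles the case $n=1$. Now let $n\ge2$.

\emph{Step 1: products.} Let $K'\subset\R^{n-1}$ be a model cone, and let $U_\sigma$ be the Fourier transform of $U$ in the last variable. Then
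\[
\N U_\zeta^2=\int_\R\N{U_\sigma}_{\zeta-\sigma^2}^2\rd\sigma,\qquad\lambda_\zeta^{K'\times\R}(U,V)=\int_\R\lambda_{\zeta-\sigma^2}^{K'}(U_\sigma,V_{-\sigma})\rd\sigma .
\]
By the induction hypothesis, \eqref{eq:good} holds for $D=K'\times\R$, for all $\zeta\in\cZ$ and all $U,V$ supported within a fixed distance of the axis $\{0\}\times\R$.

\emph{Step 2: a dyadic partition.} We may assume that $\zeta$ is not damped, so that $k\le\kappa^2\le2k^2$. Near any $x\ne0$, the cone $K$ agrees with $\R^n$, with the empty set, or with a rotated product $K'\times\R$ whose axis passes through $x$. Cover the annulus $\{1/2\le|x|\le2\}$ by finitely many balls, centred in it and of radius at most $1/12$, whose concentric triples are neighbourhoods of this kind. Take $\chi_0\in C_c^\infty(B_2)$ equal to one on $B_1$, and write $\chi_0(x)-\chi_0(2x)=\sum_l\chi_l(x)$, with $\chi_l$ smooth and supported in the $l$th ball. Then
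\[
1=\chi_0(\kappa x)+\sum_{i=1}^{i_{\max}}\sum_l\chi_l(2^{-i}\kappa x)\qquad\text{on }B_R,
\]
where $i_{\max}\lesssim\log k$ and $2^{i_{\max}}/\kappa\lesssim1$.

Denote these $O(\log k)$ terms by $\chi_\alpha$. Let $r_\alpha:=2^i/\kappa$ be the scale of $\chi_\alpha$, with $i=0$ for the first term. Put $\mu_\alpha:=\kappa/r_\alpha$, and let $B^\alpha$ be the corresponding tripled ball, which is $B_{6/\kappa}$ for the first term. Then $B^\alpha\subset B_{6r_\alpha}$. Except for the first term, we also have $|x|\ge r_\alpha/4$ on $B^\alpha$. Hence $r_\alpha\sim r_\beta$ whenever $B^\alpha$ meets $B^\beta$.

Lemma \ref{lem:glue} applies in $B^\alpha$ with $D=K$ and $\mu=\mu_\alpha$. For the first term we take $D'=K$, which is allowed because $\zeta+\ri\kappa^2$ is damped. For the other terms we take $D'$ to be the local model and use Step 1.

\emph{Step 3: summation.} Let $\N U_\zeta=\N V_\zeta=1$. By Lemma \ref{lem:cut}, the functions $\chi_\alpha U$, $\chi_\alpha V$, and $\widetilde\chi_\alpha V$ have $\N\cdot_{\zeta+\ri\mu_\alpha}$ norm $\la1$. Let $(y_\alpha,g_\alpha)$ and $(y'_\alpha,g'_\alpha)$ be the pairs obtained from $\chi_\alpha U$ and $\chi_\alpha V$. Then
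\[
u:=\cE_\zeta^KV=\sum_\beta\big(y'_\beta-(-\Delta_K-\zeta)^{-1}g'_\beta\big).
\]
If $y'_\beta$ does not vanish on $B^\alpha$, then $\N{y'_\beta}\la\mu_\beta^{-1/2}\sim\mu_\alpha^{-1/2}$. By Lemma \ref{lem:morrey}, its adjoint, and the spectral theorem,
\[
\big\|1_{B^\alpha}(-\Delta_K-\zeta)^{-1}1_{B^\beta}\big\|_{L^2\to L^2}\la(\mu_\alpha\mu_\beta)^{-1/2}.
\]
Since $\N{g'_\beta}\la\mu_\beta^{1/2}$, summing over $\beta$ gives $\N u_{L^2(K\cap B^\alpha)}\la\mu_\alpha^{-1/2}$. Finally $\lambda_\zeta^K(\chi_\alpha U,V)=a_\zeta^K(y_\alpha,u)$, so \eqref{eq:glue} yields
\[
|\lambda_\zeta^K(\chi_\alpha U,V)|\la1+\N{g_\alpha}\,\mu_\alpha^{-1/2}\la1 .
\]
Summing over $\alpha$ completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
Let $z:=\cE_{\zeta'}^{D'}U$. Then $\N{\nabla z}^2-\zeta'\N z^2=\lambda_{\zeta'}^{D'}(U,\overline U)$. Taking imaginary and then real parts gives
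\[
\N z\la\mu^{-1/2}\N U_{\zeta'},\qquad\N{\nabla z}\la\kappa\mu^{-1/2}\N U_{\zeta'}.
\]
Put
\[
y:=\widetilde\chi z,\qquad g:=\ri\mu\widetilde\chi z-2\nabla\widetilde\chi\cdot\nabla z-z\Delta\widetilde\chi .
\]
Then $y=U$ on $\partial D$, and \eqref{eq:yg} holds because $\kappa/s+s^{-2}\lesssim\mu$. By the product rule,
\[
a_\zeta^D(y,u)=a_{\zeta'}^{D'}(z,\widetilde\chi u)+\int_D\big(\ri\mu\widetilde\chi zu-u\nabla\widetilde\chi\cdot\nabla z+z\nabla\widetilde\chi\cdot\nabla u\big).
\]
The first term on the right is $\lambda_{\zeta'}^{D'}(U,\widetilde\chi V)$. The field $z\nabla\widetilde\chi$ has zero trace, since $U$ vanishes on the support of $\nabla\widetilde\chi$. Integrating the last term by parts therefore gives \eqref{eq:glue}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:panel}}

Fix $j$, and use coordinates in which $\Pi_j=\{x_d=0\}$. For $\xi\in\R^{d-1}$ let $m(\xi):=||\xi|^2-\zeta_0|^{1/2}$. Then $m\ge k^{1/2}$ and $w=\min\{m,h^{-1}\}$. Since $hk\le1/2$, we have $w\sim m$ for $|\xi|\le1/h$, and $w\sim h^{-1}$ for $|\xi|\ge1/h$.

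\emph{Step 1: three facts about the hyperplane.} Applying \eqref{eq:1d} with $\zeta=\zeta_0-|\xi|^2$ and integrating in $\xi$, we obtain
\begin{equation}\label{eq:plane}
\big\|m^{1/2}\,\widehat{U|_{\Pi_j}}\big\|\la\N U_{\zeta_0}.
\end{equation}
Conversely, given $f$ on $\Pi_j$, let $U$ have tangential Fourier transform $\widehat f(\xi)\re^{-m(\xi)|x_d|}$. Because $|\xi_d^2+|\xi|^2-\zeta_0|\le\xi_d^2+m^2$,
\begin{equation}\label{eq:ext}
U|_{\Pi_j}=f,\qquad\N U_{\zeta_0}^2\le2\N{m^{1/2}\widehat f}^2 .
\end{equation}
Third, if $\Sigma\subset\Pi_j$ is a strip of width $h$ (an interval if $d=2$), then
\begin{equation}\label{eq:strip}
h^{-1/2}\N f_{L^2(\Sigma)}\la\N{w^{1/2}\widehat f}.
\end{equation}
For the frequencies $|\xi|\ge1/h$ this is immediate. For the others, write $\xi=(s,\sigma)$, with $s$ dual to the variable across the strip and $\sigma$ absent if $d=2$. With $\kappa:=|\zeta_0-\sigma^2|^{1/2}\ge1$,
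\[
\int_0^{1/h}\frac{\rd s}{m(s,\sigma)}\le\int_0^{1/h}\frac{\rd s}{|s^2-\kappa^2|^{1/2}}\lesssim\log k .
\]
The Cauchy--Schwarz inequality in $s$ then bounds the $L^2$ norm on each line parallel to the strip, or each point value if $d=2$. Integrating across the strip gives \eqref{eq:strip}.

\emph{Step 2: a multiplier that isolates the panel.} Take $\beta\in C_c^\infty((1/2,2);[0,1])$ with $\sum_{i\in\mathbb Z}\beta(2^{-i}t)=1$ for $t>0$. Take $\beta_0\in C_c^\infty((-c_\Gamma,c_\Gamma);[0,1])$ with $\beta_0(0)=1$. Then $\chi(t,x_d):=\beta(t)\beta_0(x_d/t)$ belongs to $C_c^\infty(\R^2)$.

Write $\Gamma_j=\{x_d=0,\ t_1\ge0,\dots,t_d\ge0\}$, where $t_l$ is the signed distance in $\Pi_j$ to the line (or point) bounding the $l$th side, extended independently of $x_d$. Define
\[
\theta_j:=\prod_{l=1}^d\ \sum_{i=0}^{i_{\max}}\chi\Big(\frac{t_l}{2^ih},\frac{x_d}{2^ih}\Big),
\]
where $i_{\max}\lesssim\log k$ is chosen so that $2^{i_{\max}}h\ge\operatorname{diam}\Omega$. Then $0\le\theta_j\le1$, and $\theta_j=1$ on $\Gamma_j$ outside $d$ strips of width $h$. On the support of $\theta_j$ we have $|x_d|<c_\Gamma\min_lt_l$. Thus $\theta_j$ vanishes on $\Pi_j\setminus\Gamma_j$ and, by \eqref{eq:sep}, on all the other panels.

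Multiplication by each summand is bounded by Lemma \ref{lem:cut} with $n=2$ and $\mu=0$. If $d=3$, we first take the Fourier transform along the side, which replaces $\zeta_0$ by $\zeta_0-\sigma^2\in\cZ$. Hence
\begin{equation}\label{eq:theta}
\N{\theta_jU}_{\zeta_0}\la\N U_{\zeta_0}.
\end{equation}

\emph{Step 3: conclusion.} If $F=\gamma U$, then $F_j=\theta_jU+1_{\Gamma_j}(1-\theta_j)U$ on $\Pi_j$. The first term is bounded by \eqref{eq:plane} and \eqref{eq:theta}. The second is supported in the strips, and is bounded by $w\le h^{-1}$, \eqref{eq:strip}, and \eqref{eq:plane}. This proves the first estimate in \eqref{eq:panel}.

Given $f\in L^2(\Gamma)$, let $g_j$ be the part of $f_j$ with frequencies $|\xi|\le1/h$. Let $U_j$ be the extension \eqref{eq:ext} of $g_j$, and put $U:=\sum_j\theta_jU_j$. On $\Gamma_j$ we have $f-\gamma U=(f_j-g_j)+(1-\theta_j)g_j$. By \eqref{eq:ext}--\eqref{eq:theta},
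\[
\N U_{\zeta_0}+h^{-1/2}\N{f-\gamma U}\la\N f_w .
\]
Writing $(\psi,f)=(\psi,\gamma U)+(\psi,f-\gamma U)$ gives the second estimate.\qed

\subsection{Proof of Lemma \ref{lem:layer}}

Let $U_0:=(-\Delta-\zeta_0)^{-1}\gamma^*\phi$, and fix $\chi\in C_c^\infty(B)$ equal to one near $\overline\Omega$. Then
\[
-(\Delta+k^2)(\chi U_0)=\gamma^*\phi+g_0,\qquad g_0:=\ri k\chi U_0-[\Delta,\chi]U_0,
\]
and $\N{g_0}\lesssim k^{1/2}\N\phi_{Y'}$ by \eqref{eq:cmp}. Near $\overline\Omega$, the single-layer potential $\Phi_k*\gamma^*\phi$ therefore equals
\[
U:=U_0-\chi\,(\Phi_k*g_0).
\]
We use the classical free resolvent estimate $k\N{\Phi_k*g_0}_{L^2(B)}+\N{\nabla\Phi_k*g_0}_{L^2(B)}\lesssim\N{g_0}$, valid for $g_0$ supported in $B$ \cite{AH}. It gives
\[
(-\Delta-\zeta_0)U=\gamma^*\phi+g,\qquad\N g\lesssim k^{1/2}\N\phi_{Y'}.
\]
Hence $\N{S_k\phi}_Y\le\N U_{\zeta_0}\le\N\phi_{Y'}+k^{-1/2}\N g\lesssim\N\phi_{Y'}$.

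Let $W:=U-(-\Delta+k^2)^{-1}\gamma^*\phi$. By \eqref{eq:cmp} and \eqref{eq:cmp2}, $\N W_{\zeta_0}\lesssim\N\phi_{Y'}$. Moreover $(-\Delta+k^2)W=(\zeta_0+k^2)U+g$. Thus $W\in H^2(\R^d)$ and, by \eqref{eq:cmp}, $\N{(-\Delta+k^2)W^\sharp}\lesssim k\N\phi_{Y'}$. The trace inequality now gives
\begin{equation}\label{eq:Wsharp}
\N{\nabla W^\sharp}_{L^2(\Pi_j)}+k\N{W^\sharp}_{L^2(\Pi_j)}\lesssim k^{1/2}\N\phi_{Y'},
\end{equation}
which completes the proof of \eqref{eq:layer1}.

For \eqref{eq:layer2}, write $E_k\phi=(-\frac12I+D'_{\ri k})\phi+\partial_nW^\flat+\partial_nW^\sharp$. The last term is bounded by \eqref{eq:Wsharp}. By the Cauchy--Schwarz inequality in the normal frequency and \eqref{eq:int},
\[
\N{\partial_nW^\flat}_{L^2(\Pi_j)}^2\lesssim\N W_{\zeta_0}^2\sup_{\zeta\in\cZ}\int_0^{2k}\frac{s^2\rd s}{|s^2-\zeta|}\la k\N\phi_{Y'}^2 .
\]
It remains to show that $\N{D'_{\ri k}}_{L^2\to L^2}\lesssim1$. The kernel vanishes when $x$ and $y$ lie in the same panel, and it is $O(|x-y|^{1-d})$ uniformly in $k$. Let $\delta(x):=\dist(x,\partial\Gamma_j)$ for $x\in\Gamma_j$. Since $\int_{\Gamma\cap B_r(x)}\delta^{-1/2}\lesssim r^{d-3/2}$, a dyadic summation and \eqref{eq:sep} give
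\[
\int_{\Gamma\setminus\Gamma_j}|x-y|^{1-d}\delta(y)^{-1/2}\rd s(y)\lesssim\delta(x)^{-1/2},\qquad x\in\Gamma_j .
\]
The Schur test finishes the proof.\qed

\section{Proof of Theorem \ref{thm:Q1} (the result concerning Q1)}\label{sec:Q1}

From now on Assumption \ref{ass:V} holds, and $C_0\ge2$, so that \eqref{eq:thres} implies $hk\le1/2$. We equip $\cV$ with the inner product $(\phi,\psi)_*:=(H_h^{-1}\phi,\psi)$, and write $\N\cdot_*$ for both its norm and the induced operator norm. For $\phi,f\in\cV$,
\begin{equation}\label{eq:star}
\N\phi_*=\sup_{0\ne g\in\cV}\frac{|(\phi,g)|}{\N g_w},\qquad\N{H_hf}_*=\N f_w,\qquad h^{1/2}\N\phi\le\N\phi_*\le\N\phi ,
\end{equation}
where the last statement uses $1\le w\le h^{-1}$. Recall that $A_h=I+T+E$, where $T=-\ri\tau H_hP_hS_k$ and $E=P_hE_k$. Both main theorems rest on the following lemma.

\begin{lemma}[The structure of $A_h$]\label{lem:heart}
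If $a$ and $C_0$ are sufficiently large and \eqref{eq:thres} holds, then, for all $\phi\in\cV$,
\[
\Re(T\phi,\phi)_*\ge0,\qquad\N{T\phi}_*\la\tau\N\phi_*,\qquad\N{E\phi}_*\le\tfrac1{14}\big(\N{T\phi}_*+\N\phi_*\big).
\]
\end{lemma}

The implied constants and exponents, here and below, do not depend on $a$ and $C_0$. We may therefore enlarge $a$ and $C_0$ at the end.

\begin{corollary}[Sectoriality]\label{cor:sect}
Let $\Sigma:=\{z\in\mathbb C:|z|>1/2,\ |\arg z|<2\pi/3\}$. Under the hypotheses of Lemma \ref{lem:heart}, $\N{A_h}_*\la\tau$, and
\[
\N{(A_h-z)^{-1}}_*\le\frac4{|1-z|}\qquad\text{for all }z\notin\Sigma .
\]
\end{corollary}

\begin{proof}
The norm bound is immediate. If $z\notin\Sigma$, then $\mu:=1-z$ satisfies $|\mu|\ge1/2$ and $\Re\mu\ge|\mu|/2$. Since $T$ is accretive,
\[
\N{(\mu+T)^{-1}}_*\le2/|\mu|\le4,\qquad\N{T(\mu+T)^{-1}}_*\le3 .
\]
Hence $\N{E(\mu+T)^{-1}}_*\le1/2$. Now invert $A_h-z=\big(I+E(\mu+T)^{-1}\big)(\mu+T)$.
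\end{proof}

We also need the following properties of $\cV$.

\begin{lemma}[Approximation and inverse estimates]\label{lem:poly}
Let $hk\le1/2$. For $F\in H^{1/2}(\Gamma)$, $\psi\in L^2(\Gamma)$, $\phi\in\cV$, and $U\in H^1(\R^d)$,
\begin{enumerate}
\item[(a)] $\N{(I-P_h)F}\lesssim h^{1/2}|F|_+$ and $|(I-P_h)\psi|_-\lesssim h^{1/2}\N\psi$;
\item[(b)] $\N{P_hF}_w\la\N F_Y$ and $\N{(I-P_h)\psi}_{Y'}\la h^{1/2}\N\psi$;
\item[(c)] $h^{1/2}\N\phi\la|\phi|_-$ and $\N\phi_*\la\N\phi_{Y'}\la\N\phi_*$;
\item[(d)] $\N{\nabla_\Gamma\gamma U^\flat}\la k\N{\gamma U^\flat}+\N U_{\zeta_0}$.
\end{enumerate}
\end{lemma}

This lemma and \S\ref{sec:cont} give two estimates that hold for every $\psi\in L^2(\Gamma)$. By \eqref{eq:star}, Part (b), and \eqref{eq:layer1},
\begin{equation}\label{eq:Tb}
\N{H_hP_hS_k\psi}_*=\N{P_hS_k\psi}_w\la\N\psi_{Y'}.
\end{equation}
By \eqref{eq:star} and \eqref{eq:panel}, $\N{P_hE_k\psi}_*\la\N{E_k\psi}_{Y'}+h^{1/2}\N{E_k\psi}$. Since $E_k=\DtN S_k$, Theorem \ref{thm:dtn} and \eqref{eq:layer2} then give
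\begin{equation}\label{eq:Eb}
\N{P_hE_k\psi}_*\la\rho\N{S_k\psi}_Y+h^{1/2}\N\psi+(hk)^{1/2}\N\psi_{Y'}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Q1} using Lemmas \ref{lem:heart} and \ref{lem:poly}]
Corollary \ref{cor:sect} with $z=0$ shows that $A_h$ is invertible and $\N{A_h^{-1}}_*\le4$. Let $e:=(I-P_h)v$. By Lemma \ref{lem:poly}(b), $\N e_{Y'}\la h^{1/2}\N e$. Since $v$ solves \eqref{eq:cfie} and $P_he=0$,
\[
A_h(v_h-P_hv)=P_hE_ke-\ri\tau H_hP_hS_ke .
\]
Using \eqref{eq:Tb}, \eqref{eq:Eb}, \eqref{eq:layer1}, and $\rho\le\tau$, we obtain
\[
\N{v_h-P_hv}_*\la\tau h^{1/2}\N e .
\]
With \eqref{eq:star}, this gives $\N{v-v_h}\la\tau\N e$, which is \eqref{eq:qo}. With Lemma \ref{lem:poly}(c), it gives $\N{v-v_h}_{Y'}\la\tau h^{1/2}\N e$. Since $\N\cdot_{H_k^{-1/2}}=k^{1/2}|\cdot|_-\lesssim k^{1/2}\N\cdot_{Y'}$, \eqref{eq:qo2} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:heart}}

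The right-hand side of \eqref{eq:Eb} contains $S_k\psi$, whereas $T$ sees only its projection onto $\cV$. The next lemma closes this gap. It does not require $S_k$ to be invertible.

\begin{lemma}\label{lem:disc}
Let $a$ and $C_0$ be sufficiently large, and let \eqref{eq:thres} hold. For $\phi\in\cV$, put
\[
\nu:=\sup_{0\ne\psi\in\cV}\frac{|(S_k\phi,\psi)|}{\N\psi_{Y'}}.
\]
Then
\[
\N{S_k\phi}_Y+h^{1/2}\N\phi\la\nu+(hk)^{1/2}\N\phi_{Y'}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:heart} using Lemma \ref{lem:disc}]
By \eqref{eq:facts}, $\Re(T\phi,\phi)_*=\tau\Im(S_k\phi,\phi)\ge0$. The bound on $T$ follows from \eqref{eq:Tb} and Lemma \ref{lem:poly}(c). For $\psi\in\cV$,
\[
|(S_k\phi,\psi)|\le\N{P_hS_k\phi}_w\N\psi_*\la\tau^{-1}\N{T\phi}_*\N\psi_{Y'},
\]
so $\nu\la\tau^{-1}\N{T\phi}_*$. Inserting Lemma \ref{lem:disc} into \eqref{eq:Eb} gives
\[
\N{E\phi}_*\la\frac\rho\tau\N{T\phi}_*+\rho\,(hk)^{1/2}\N\phi_* .
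\]
By \eqref{eq:thres}, both coefficients, including the implied factors, are at most $1/14$ once $a$ and $C_0$ are large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
We use the standard regularity estimate
\begin{equation}\label{eq:rellich}
\N{S_{\ri k}^{-1}G}\lesssim\N{\nabla_\Gamma G}+k\N G,\qquad G\in H^1(\Gamma).
\end{equation}
To recall its proof, let $u\in H^1$ solve $(\Delta-k^2)u=0$ on one side of $\Gamma$, with trace $G$. By the theorem of Ne\v{c}as, $\partial_nu\in L^2(\Gamma)$. The Rellich identity, with a compactly supported vector field transversal to $\Gamma$ (see \cite{Sp}), gives
\[
\N{\partial_nu}^2\lesssim\N{\nabla_\Gamma G}^2+k^2\N G^2+\N{\nabla u}^2+k^2\N u^2 .
\]
By Green's identity, the sum of the last two terms is at most $\N{\partial_nu}\N G$. Since $S_{\ri k}^{-1}G$ is the jump of $\partial_nu$ across $\Gamma$, \eqref{eq:rellich} follows.

By the Hahn--Banach theorem, there is $Z\in H^1(\R^d)$ with $\N Z_{\zeta_0}=\nu$ such that $F_0:=S_k\phi-\gamma Z$ is orthogonal to $\cV$. Note that $\nu\lesssim\N\phi_{Y'}$ by \eqref{eq:layer1}, and that $|\gamma Z^\sharp|_+\lesssim\nu$ by \eqref{eq:cmp}. With $W$ from Lemma \ref{lem:layer}, put
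\[
G:=\gamma(W-Z^\flat)\in H^1(\Gamma),\qquad\sigma:=-S_{\ri k}^{-1}G\in L^2(\Gamma).
\]
Then
\begin{equation}\label{eq:F0}
F_0=S_{\ri k}\phi+G-\gamma Z^\sharp=S_{\ri k}(\phi-\sigma)-\gamma Z^\sharp .
\end{equation}
Testing \eqref{eq:F0} against $\phi-P_h\sigma\in\cV$ gives
\[
|\phi-P_h\sigma|_-^2=\big(S_{\ri k}(I-P_h)\sigma+\gamma Z^\sharp,\ \phi-P_h\sigma\big).
\]
Hence, by Lemma \ref{lem:poly}(a) and \eqref{eq:F0},
\begin{equation}\label{eq:cea}
|\phi-P_h\sigma|_-+|F_0|_+\lesssim h^{1/2}\N\sigma+\nu .
\end{equation}

It remains to bound $\sigma$. Since $P_hF_0=0$, Lemma \ref{lem:poly}(a) gives $\N{F_0}\lesssim h\N\sigma+h^{1/2}\nu$. The first equality in \eqref{eq:F0} and \eqref{eq:cmp2} then give
\[
\N G\lesssim h\N\sigma+k^{-1/2}\N\phi_{Y'}.
\]
Write $G=\gamma(W-Z)^\flat+\gamma W^\sharp$, and use Lemma \ref{lem:poly}(d) on the first term and \eqref{eq:layer1} on the second. With \eqref{eq:rellich}, this yields
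\[
\N\sigma\la k\N G+k^{1/2}\N\phi_{Y'}\la hk\N\sigma+k^{1/2}\N\phi_{Y'}.
\]
For large $a$ and $C_0$, \eqref{eq:thres} allows the term $hk\N\sigma$ to be absorbed, so $\N\sigma\la k^{1/2}\N\phi_{Y'}$. Finally, \eqref{eq:cmp2} and Lemma \ref{lem:poly}(c) give
\[
\N{S_k\phi}_Y\lesssim\nu+|F_0|_+,\qquad h^{1/2}\N\phi\la h^{1/2}\N\sigma+|\phi-P_h\sigma|_- ,
\]
and \eqref{eq:cea} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

(a) Approximation by piecewise constants and the trace theorem give
\[
\N{(I-P_h)\gamma U}_{L^2(\Gamma_j)}\lesssim h^{1/2}|U|_{H^{1/2}(\Pi_j)}\lesssim h^{1/2}\N{\nabla U}.
\]
This is the first estimate, and the second is its dual.

(b) Let $f:=U^\flat|_{\Pi_j}$. Its frequencies lie in $|\xi|\le2k$, and $\N f_{L^2(\Pi_j)}\la k^{-1/4}\N U_{\zeta_0}$ by \eqref{eq:plane}. On each element, let $q$ be the polynomial of degree $p$ such that all derivatives of $f-q$ of order at most $p$ have mean zero. On a convex set of diameter $h$, the Poincar\'e inequality holds with constant $h/\pi$ \cite{PW}. We apply it repeatedly, sum over the elements, and use $\N{\nabla^{p+1}f}\le(2k)^{p+1}\N f$ on $\Pi_j$. With gradients taken elementwise, the result is
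\begin{equation}\label{eq:PW}
\N{\nabla^l(f-q)}_{L^2(\Gamma_j)}\le(2k)^l(hk)^{p+1-l}\N f_{L^2(\Pi_j)},\qquad l=0,1 .
\end{equation}
By \eqref{eq:hp},
\[
(hk)^{p+1}k^{-1/4}=h^{1/2}\big((hk)^{4p+2}k\big)^{1/4}\le h^{1/2}.
\]
Treating $U^\sharp$ by (a) and \eqref{eq:cmp}, we conclude that $\N{(I-P_h)F}\la h^{1/2}\N F_Y$. The second estimate in (b) is the dual of this. The first follows from \eqref{eq:panel}, because $\N{P_hF}_w\le\N F_w+h^{-1/2}\N{(I-P_h)F}$.

(c) Let $\delta_h$ be the distance to the boundary of the element, divided by $h$. On each element we have the polynomial inverse estimates \cite{MW}
\begin{equation}\label{eq:markov}
\N{\nabla\phi}\lesssim(p+1)^2h^{-1}\N\phi,\qquad\N\phi\lesssim(p+1)\N{\delta_h^{1/2}\phi}.
\end{equation}
Let $F:=\delta_h\phi\in H^1(\Gamma)$. In Lipschitz charts, extend $F$ constantly in a transversal direction and cut off at distance $h$. Since $hk\le1$, this shows that
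\[
|F|_+^2\lesssim h^{-1}\N F^2+h\N{\nabla_\Gamma F}^2\la h^{-1}\N\phi^2 .
\]
Thus $\N\phi^2\la(\phi,F)\la h^{-1/2}|\phi|_-\N\phi$, which is the first estimate. Combining it with \eqref{eq:star}, \eqref{eq:panel}, and \eqref{eq:cmp2} gives $\N\phi_*\la\N\phi_{Y'}$. For the converse, (b) shows that, for every $F\in H^{1/2}(\Gamma)$,
\[
|(\phi,F)|\le\N\phi_*\N{P_hF}_w\la\N\phi_*\N F_Y .
\]

(d) Use \eqref{eq:PW} with degree $\lceil\log k\rceil$ on an auxiliary uniform mesh of $\Gamma_j$, of width $h'\sim1/k$ with $h'k\le1/\re$. This gives a piecewise polynomial $q$ with
\[
k\N{f-q}_{L^2(\Gamma_j)}+\N{\nabla(f-q)}_{L^2(\Gamma_j)}\lesssim\N f_{L^2(\Pi_j)}\la\N U_{\zeta_0}.
\]
By \eqref{eq:markov}, $\N{\nabla q}\la k\N q$ on $\Gamma_j$. The triangle inequality gives (d).\qed

\section{Proof of Theorem \ref{thm:Q2} (the result concerning Q2)}\label{sec:Q2}

The set $\Sigma$ in Corollary \ref{cor:sect} is wider than a half-plane, so the field-of-values estimates used in \cite{GMS} do not apply. We construct a residual polynomial directly, by truncating the Taylor series of a Mittag-Leffler function.

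\begin{lemma}[A polynomial for a sectorial operator]\label{lem:ML}
Let $A$ be an operator on a finite-dimensional Hilbert space. Suppose that $\N A\le M$, where $M\ge1$, and that $\N{(A-z)^{-1}}\le4/|1-z|$ for all $z\notin\Sigma$. Then there is a polynomial $q$ of degree at most $CM^2$, with $C$ an absolute constant, such that $q(0)=1$ and $\N{q(A)}\le1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:Q2} using Lemma \ref{lem:ML}]
By Corollary \ref{cor:sect}, the lemma applies to $A_h$ in the norm $\N\cdot_*$, with $M\la\tau$. Let $n\la\tau^2$ be the degree of $q$. The basis is orthonormal, so the Euclidean norm of a coefficient vector is the $L^2(\Gamma)$ norm of the corresponding function. By \eqref{eq:star}, every operator $X$ on $\cV$ satisfies $\N X_{L^2\to L^2}\le h^{-1/2}\N X_*$.

GMRES minimises the residual over polynomials of degree at most $m$ that equal one at the origin. Choosing $q^{\lfloor m/n\rfloor}$ gives
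\[
\N{\mathbf r_m}_2\le h^{-1/2}\,2^{-\lfloor m/n\rfloor}\N{\mathbf r_0}_2 .
\]
Since $\N{\mathbf A}_2\N{\mathbf A^{-1}}_2\le4M/h$, we also have
\[
\N{\mathbf v-\mathbf v_m}_2\le4Mh^{-3/2}\,2^{-\lfloor m/n\rfloor}\N{\mathbf v-\mathbf v_0}_2 .
\]
By \eqref{eq:hp} and \eqref{eq:thres}, $\log(4Mh^{-3/2})\lesssim\log k$. Both factors are therefore at most $\eps$ once $m$ exceeds a constant multiple of $n\,(\log k+\log(1/\eps))$. This quantity is $\la\tau^2\log(2/\eps)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ML}]
Consider the entire function
\[
g(z):=\re^{z^2}\operatorname{erfc}z=\frac2{\sqrt\pi}\int_0^\infty\re^{-s^2-2sz}\rd s .
\]
It satisfies $g(0)=1$ and $|g(z)|\le2\re^{|z|^2}$. Moreover $|g(z)|\le C/|z|$ for $|\arg z|\le2\pi/3$ \cite[7.12.1]{DLMF}. The spectrum of $A$ lies in $\Sigma$. For $t>0$, Cauchy's formula gives
\[
g(tA)=\frac1{2\pi\ri}\int_{\partial\Sigma}g(tz)(z-A)^{-1}\rd z ,
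\]
because the integrand is $O(|z|^{-2})$ at infinity in $\overline\Sigma$. Hence $\N{g(tA)}\le C/t$, and we fix an absolute constant $t$ for which $\N{g(tA)}\le1/4$.

Write $g(tz)=\sum_jc_jz^j$. Cauchy's inequality on $|z|=2M$ gives $|c_j|\le2\re^{4t^2M^2}(2M)^{-j}$. The Taylor polynomial $q$ of degree $n$ therefore satisfies
\[
\N{q(A)-g(tA)}\le2\re^{4t^2M^2}\,2^{-n}.
\]
This is at most $1/4$ for $n=\lceil6t^2M^2\rceil+3$, and $q(0)=g(0)=1$.
\end{proof}

\end{document}
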